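\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\KL}{\mathcal K}
\newcommand{\nm}[1]{\Vert #1\Vert}

\title{Elementary proofs of the robustness and entropy interpretation of generalized empirical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of two theorems of Rochet on generalized empirical likelihood (GEL). Robustness to approximate moment conditions is obtained in full, under weaker assumptions, from the law of large numbers and Pythagoras' theorem. The interpretation of GEL as maximum entropy on the mean (MEM) follows from a separation argument, for every prior with independent weights. For arbitrary dependent priors, we show by an example that the original statement needs a correction, and we prove the corrected form.
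\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with common law $\mu_0$. In a moment condition model, the target is the solution $\theta_0$ of
\begin{equation}\label{moment}
\int \Phi(\theta_0,x)\,d\mu_0(x)=0 .
\end{equation}
Empirical likelihood \cite{Owe91,QL94} and its generalized version GEL \cite{NS04} select the parameter for which the sample can be reweighted to satisfy \eqref{moment} at the least cost. Rochet \cite{Roc12} gave two results on these estimators. His Theorem 2.1 recovers them from the Bayesian method of maximum entropy on the mean \cite{GG97}. His Theorem 3.1 says that an error of order $\varphi_m^{-1}$ on $\Phi$ moves the estimator by at most $O_P(\varphi_m^{-1})+o_P(n^{-1/2})$. We reprove both. The only quoted tools are the uniform law of large numbers and the separation of a point from a convex set in finite dimension.

The original proof of the first result applies Sion's minimax theorem after identifying the least entropy under a mean constraint with a Cram\'er transform. This identity, quoted from \cite{GG97}, holds when the Laplace transform is finite everywhere \cite{DV76}, but is delicate otherwise. Vaisbourd et al.\ \cite{VCG22} establish it under conditions on the support, using steep exponential families. We use neither the identity nor a minimax theorem. We apply the classical separation argument for Lagrange multipliers directly to the constraints. The absence of a duality gap at interior points is well known, and the idea of treating boundary points by restriction to a face is taken from Csisz\'ar and Mat\'u\v s \cite{CM03,CM12}, whose general theory is not needed here.

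The second result has the longer proof in \cite{Roc12}. There, the first order conditions in the parameter and the multiplier are differentiated, the block Jacobian is inverted by a Schur complement, and the asymptotic theory of the exact estimator is imported from Newey and Smith \cite{NS04}. That theory requires the existence of the multiplier and its rate of convergence. The companion results for the generalized method of moments \cite{Roc10} also rest on Hessians. Related first order theories cover nonsmooth moment functions \cite{PS11} and empirical likelihood with estimated constraints \cite{PS18}.

Our simplification is to measure every error relative to the sample moment itself. Near $\theta_0$, the GEL criterion is half a squared norm of this moment, up to a factor $1+o(1)$. No rate enters this statement, so the proof is deterministic once the law of large numbers has been applied. It treats the exact and approximate estimators together, however slowly $\varphi_m$ grows. The criterion is never differentiated and no optimal multiplier is used. Three devices are borrowed: a test value of the multiplier to get consistency \cite{NS04}, localization by concavity \cite{HP93}, and comparison with a linearized least squares problem, due to Pakes and Pollard \cite{PP89}.\bigskip

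Section \ref{sec2} describes the estimators and states the entropy interpretation. Section \ref{sec3} states the robustness theorem. The two proofs, which are independent of each other, are in Section \ref{sec4}.

\section{The model and the estimators}\label{sec2}

The observations take values in $\mathcal X$, and $\Phi$ maps $\Theta\times\mathcal X$ to $\R^k$, with $\Theta\subset\R^d$ and $k\ge d$. All functions of $x$ are measurable. We write $\Pn$ for the empirical measure, $\mu[f]$ for $\int f\,d\mu$, $a^t$ for a transpose and $\nm{f}_{\mathcal S}$ for $\sup_{\theta\in\mathcal S}\nm{f(\theta)}$. The asymptotic statements use the following conditions.
\begin{description}
\item A.1. $\Theta$ is compact, and \eqref{moment} has a single solution $\theta_0$, interior to $\Theta$.
\item A.2. Each $\Phi(.,x)$ is continuous on $\Theta$ and of class $C^1$ on a closed ball $\mathcal N\subset\Theta$ centered at $\theta_0$, with gradient $\nabla\Phi(.,x)\in\R^{d\times k}$.
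\item A.3. $\nm{\Phi(.,x)}_\Theta$ and $\nm{\nabla\Phi(.,x)}_{\mathcal N}$ are at most $\kappa(x)$, where $\mu_0[\kappa^2]<\infty$.
\item A.4. $D=\mu_0[\nabla\Phi(\theta_0,.)]$ has rank $d$ and $V=\mu_0[\Phi(\theta_0,.)\Phi^t(\theta_0,.)]$ is invertible.
\end{description}

\subsection{Generalized empirical likelihood}

Given a convex function $\Lambda$, a GEL estimator $\hat\theta$ is a minimizer over $\Theta$ of
\begin{equation}\label{gel}
Q(\theta)=\sup_{(\gamma,\lambda)\in\R\times\R^k}\left\{\gamma-\Pn\left[\Lambda(\gamma+\lambda^t\Phi(\theta,.))\right]\right\}.
\end{equation}
As in \cite{Roc12}, the estimators under discussion are assumed to exist. Any measurable choice of minimizer is allowed, and the supremum need not be attained.

\subsection{Maximum entropy on the mean}

Here the sample is fixed and $\nu_0$ is a prior on the vector of weights $w\in\R^n$. The measure $n^{-1}\sum_i w_i\delta_{X_i}$ has mass one and satisfies the moment condition at $\theta$ exactly when the affine map
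$$T_\theta(w)=\Big(\sum_{i=1}^n w_i-n,\ \sum_{i=1}^n w_i\Phi(\theta,X_i)\Big)\in\R^{k+1}$$
vanishes at $w$. Let $\KL(\mu,\nu)=\mu[\log(d\mu/d\nu)]$ if $\mu\ll\nu$, and $\KL(\mu,\nu)=\infty$ otherwise. With $\mu$ ranging over the probability measures on $\R^n$ with finite mean, set
$$H_\varepsilon(\theta)=\inf\left\{\KL(\mu,\nu_0):\ \nm{\mu[T_\theta]}\le\varepsilon\right\},\qquad H=H_0 .$$
The MEM posterior is the law closest to $\nu_0$ in entropy among those whose mean satisfies the constraint for some $\theta$. The corresponding parameter, the MEM estimator, thus minimizes $H$. We call $\theta$ \textit{feasible} if $T_\theta$ vanishes at an interior point of the convex hull of the support of $\nu_0$.

Let $\Lambda_{\nu_0}$ be the log-Laplace transform of $\nu_0$, let $\mathbf 1=(1,\dots,1)^t$, and let $\Phi(\theta,X)$ be the matrix with rows $\Phi^t(\theta,X_i)$. Define
$$L(\theta)=\sup_{(\gamma,\lambda)\in\R\times\R^k}\left\{n\gamma-\Lambda_{\nu_0}(\gamma\mathbf 1+\Phi(\theta,X)\lambda)\right\}.$$

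\begin{theorem}\label{thmem}
The following statements hold.
\begin{itemize}
\item[(i)] For every prior, $H(\theta)=L(\theta)$ at each feasible $\theta$.
\item[(ii)] For every prior, $\lim_{\varepsilon\downarrow0}H_\varepsilon=L$ on all of $\Theta$.
\item[(iii)] If $\nu_0$ is a product measure, or has a Lebesgue density, or has an everywhere finite Laplace transform, then $H=L$ on all of $\Theta$. The MEM estimator is then $\arg\min_\Theta L$.
\end{itemize}
In particular, for any probability measure $\nu$ on $\R$, the MEM estimator with prior $\nu^{\otimes n}$ is the GEL estimator with $\Lambda=\Lambda_\nu$.
\end{theorem}

The last assertion is Rochet's interpretation of GEL, without its feasibility hypothesis. Statement (ii) also gives $H=L$ whenever the identity quoted in \cite{Roc12} is valid and $\Lambda_{\nu_0}$ is finite near $0$, since the Cram\'er transform then has compact sublevel sets.\bigskip

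In \cite{Roc12}, the formula $\arg\min_\Theta L$ is asserted for every prior as soon as one $\theta$ is feasible. This is false in that generality. Take $\Phi(\theta,x)=x-\theta$, $\Theta=\{0\}\cup[\frac12,\frac34]$ and $(X_1,X_2)=(0,1)$, so that the mean weight is constrained to be $(2-2\theta,2\theta)$. Under $\nu_0$, let the weight be $(1,0)$ with probability $p=0.99$ and $(E,2)$ with probability $q=0.01$, where $E$ is standard exponential. An admissible $\mu\ll\nu_0$ gives mass $\theta$ to $\{w_2=2\}$. For $\theta=0$ this forces the wrong mean $(1,0)$, so $H(0)=\infty$. For $\theta\ge\frac12$,
$$H(\theta)\ge\theta\log\frac\theta q+(1-\theta)\log\frac{1-\theta}p .$$
The right side increases strictly, and the equal mixture of the two components attains it at $\theta=\frac12$. The MEM estimator is therefore $\frac12$. This value is feasible, so $L(\frac12)=-\frac12\log(4pq)>1.6$. However, $\Lambda_{\nu_0}(\gamma,\gamma+\lambda)$ is infinite for $\gamma\ge1$ and is always at least $\gamma+\log p$. Hence $L(0)\le1-\log p<1.1$, and the MEM estimator does not minimize $L$.

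\section{Robustness to an approximate operator}\label{sec3}

Suppose that $\Phi$ is known only through approximations $\Phi_m$, independent of the sample. Let $Q_m$ be the criterion \eqref{gel} with $\Phi_m$ in place of $\Phi$, and let $\hat\theta_m$ minimize $Q_m$ over $\Theta$. Limits are taken as $n$ and $m$ both tend to infinity, with no relation between them. For some sequence $\varphi_m\to\infty$, we assume the following.
\begin{description}
\item A.5. For large $m$, each $\Phi_m(.,x)$ is of class $C^1$ on $\mathcal N$.
\item A.6. $\nm{(\Phi_m-\Phi)(.,x)}_\Theta$ and $\nm{(\nabla\Phi_m-\nabla\Phi)(.,x)}_{\mathcal N}$ are at most $\kappa_m(x)$, where $\mu_0[\kappa_m^2]=O(\varphi_m^{-2})$.
\item A.7. The convex function $\rho(s)=\Lambda(s)-s$ satisfies $0\le\rho(s)\le Ks^2/2$ on $\R$ for some $K\ge1$, and $\rho(s)\sim s^2/2$ as $s\to0$.
\end{description}
Conditions A.1 to A.7 follow from the hypotheses of \cite[Theorem 3.1]{Roc12}, which require fourth moments and also control second derivatives in $\theta$. In particular, Taylor's formula gives A.7 when $\Lambda(0)=0$, $\Lambda'(0)=\Lambda''(0)=1$ and $0\le\Lambda''\le K$.

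\begin{theorem}[Robustness of GEL]\label{throb}
Under A.1 to A.7,
$$n\nm{\hat\theta_m-\hat\theta}^2=O_P(n\varphi_m^{-2})+o_P(1).$$
If $n\varphi_m^{-2}\to0$, then $\sqrt n(\hat\theta_m-\hat\theta)\to0$ in probability, and $\sqrt n(\hat\theta_m-\theta_0)$ converges in law to a centered Gaussian vector with covariance $(DV^{-1}D^t)^{-1}$.
\end{theorem}

The proof yields more. With $g_0=\Pn[\Phi_m(\theta_0,.)]$ and $B=(DV^{-1}D^t)^{-1}DV^{-1}$,
\begin{equation}\label{expansion}
\hat\theta_m=\theta_0-Bg_0+o_P(\nm{g_0}).
\end{equation}
To first order, the approximation thus acts only through its average error at $\theta_0$.

\section{Proofs}\label{sec4}

\subsection{Proof of Theorem \ref{thmem}}

Fix $\theta$ and write $T=T_\theta$. For a nonzero finite measure $\nu$ on $\R^n$, put
$$H^\nu=\inf\{\KL(\mu,\nu):\mu[T]=0\},\qquad L^\nu=\sup_{u\in\R^{k+1}}-\log\nu[e^{u^tT}].$$
For $\nu=\nu_0$ and $u=(\gamma,\lambda)$, these are $H(\theta)$ and $L(\theta)$. If $\KL(\mu,\nu)<\infty$ and $f=d\mu/d\nu$, Jensen's inequality gives
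$$-\log\nu[e^{u^tT}]\le-\log\mu[e^{u^tT}/f]\le\KL(\mu,\nu)-u^t\mu[T].$$
Hence $L(\theta)\le\lim_{\varepsilon\downarrow0}H_\varepsilon(\theta)\le H(\theta)$.

For the converse, fix a real $c<H^\nu$. We aim to show that $L^\nu\ge c$. The set
$$\mathcal C=\{(\mu[T],r):\ \KL(\mu,\nu)\le r<\infty\}\subset\R^{k+2}$$
is convex and nonempty, and it does not contain $(0,c)$. A point outside a nonempty convex set in finite dimension can be properly separated from it \cite[Theorem 11.3]{Rkf70}. That is, for some $(u,a)$,
\begin{equation}\label{sep}
u^ty\le a(r-c)\quad\text{for all }(y,r)\in\mathcal C,
\end{equation}
with strict inequality somewhere. Letting $r\to\infty$ shows that $a\ge0$. Set $\ell=u^tT$.

If $a>0$, rescale so that $a=1$. For a large ball $A$, let $\mu$ have $\nu$-density $1_Ae^\ell/z$, where $z=\nu[1_Ae^\ell]$. Then $\KL(\mu,\nu)=\mu[\ell]-\log z$, so \eqref{sep} gives $-\log z\ge c$. As $A\uparrow\R^n$, we get $L^\nu\ge c$.

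If $a=0$, apply \eqref{sep} to $\nu$ conditioned on bounded sets of positive measure. This gives $\ell\le0$ $\nu$-a.e., and strictness gives $\nu(\ell<0)>0$. If in addition $\nu(\ell=0)=0$, then $\nu[e^{s\ell}]\to0$ as $s\to\infty$, and $L^\nu=\infty$. The only case left is
\begin{equation}\label{face}
a=0,\qquad \ell\le0\ \ \nu\text{-a.e.},\qquad\nu(\ell<0)>0,\qquad\nu(\ell=0)>0 .
\end{equation}

\noindent\textit{Proof of (i).} Feasibility excludes \eqref{face}. Indeed, the affine function $\ell$ would be nonpositive on the convex hull of the support and zero at an interior point, hence identically zero.\medskip

\noindent\textit{Proof of (ii).} If $c<\lim_{\varepsilon\downarrow0}H_\varepsilon(\theta)$, then $(0,c)$ is outside the closure of $\mathcal C$, so \eqref{sep} can be chosen to hold with a margin $\eta>0$. Then $a=0$ implies $\ell\le-\eta$ a.e., which again excludes \eqref{face}.\medskip

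\noindent\textit{Proof of (iii).} A Lebesgue density excludes \eqref{face}, since hyperplanes are null. For the two other classes, we prove $L^\nu\ge H^\nu$ by induction on the affine dimension of the support of $\nu$. In dimension zero, \eqref{face} cannot occur. When it does occur, the restriction $\nu'$ of $\nu$ to $\{\ell=0\}$ has a support of smaller dimension. We claim that $\nu'$ is in the same class as $\nu$ and that, for every affine function $h$,
\begin{equation}\label{limit}
\nu[e^{h+s\ell}]\longrightarrow\nu'[e^h]\qquad(s\to\infty).
\end{equation}
Taking $h=v^tT$ for arbitrary $v$ then gives $L^\nu\ge L^{\nu'}$. The induction hypothesis and $\nu'\le\nu$ give $L^{\nu'}\ge H^{\nu'}\ge H^\nu>c$, as required.

For a finite Laplace transform, the claim follows from dominated convergence. Now let $\nu=\bigotimes_i\nu_i$. The essential supremum of $\ell$ is zero, and essential suprema add over independent coordinates. We can therefore write $\ell(w)=\sum_i\ell_i(w_i)$ with each $\ell_i$ affine and of essential supremum zero. Then $\nu'=\bigotimes_i\nu_i'$, where $\nu_i'\neq0$ is the restriction of $\nu_i$ to $\{\ell_i=0\}$. Writing $h(w)=\sum_ih_i(w_i)$ reduces \eqref{limit} to the limits $\nu_i[e^{h_i+s\ell_i}]\to\nu_i'[e^{h_i}]\in(0,\infty]$. If $\ell_i\equiv0$, there is nothing to prove. Otherwise $h_i=\alpha\ell_i+\beta$ for some constants, the integrand is at most $e^\beta$ for $s\ge-\alpha$, and dominated convergence applies.

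Finally, if $\nu_0$ is the $n$-fold product of a law $\nu$ on $\R$, then $\Lambda_{\nu_0}(\tau)=\sum_i\Lambda_\nu(\tau_i)$, so $L=nQ$ with $\Lambda=\Lambda_\nu$.\hfill$\square$

\subsection{Proof of Theorem \ref{throb}}

We first prove \eqref{expansion}. Multiplying $\Phi$ and $\Phi_m$ by $V^{-1/2}$ changes neither the criteria nor $Bg_0$, so we assume $V=I$. Put $g(\theta)=\Pn[\Phi_m(\theta,.)]$ and $Z_\theta=(1,\Phi_m(\theta,.))\in\R^{k+1}$. With $u=(\gamma,\lambda)$,
$$Q_m(\theta)=\sup_uF_\theta(u),\qquad F_\theta(u)=-\lambda^tg(\theta)-\Pn[\rho(u^tZ_\theta)].$$
The function $F_\theta$ is concave and vanishes at $0$. By A.7, the nondecreasing function $\omega(r)=\sup_{0<|s|\le r}|2\rho(s)/s^2-1|$ is bounded by $K$ and tends to $0$ as $r\downarrow0$. Set $G=2+2\kappa$ and $f_j=G^2\omega(G/j)$ for integers $j\ge1$. By dominated convergence, $\mu_0[f_j]\to0$.\medskip

\noindent\textit{Reduction to a fixed outcome.} Markov's inequality, applied conditionally on $\Phi_m$, gives $\Pn[\kappa_m^2]=O_P(\varphi_m^{-2})$. Every sequence of indices $(n,m)$ tending to infinity thus has a subsequence along which $\Pn[\kappa_m^2]\to0$ almost surely. By the subsequence criterion for convergence in probability, it suffices to prove \eqref{expansion} along it, almost surely and with $o$ in place of $o_P$.

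We use the uniform law of large numbers \cite[Theorem 2]{Jen69}: if $f(\theta,x)$ is continuous in $\theta$ on a compact set and has an integrable envelope, then almost surely $\Pn[f(\theta,.)]$ converges uniformly to the continuous function $\mu_0[f(\theta,.)]$. Fix an outcome for which this holds for $\Phi$ and $\Phi\Phi^t$ on $\Theta$, for $\nabla\Phi$ on $\mathcal N$ and for every $f_j$, and for which $\Pn[\kappa_m^2]\to0$. Replacing $\Phi$ by $\Phi_m$ changes the first three averages by at most $\Pn[\kappa_m+2\kappa\kappa_m+\kappa_m^2]$, which tends to $0$ by the Cauchy--Schwarz inequality. So $g(\theta)\to\mu_0[\Phi(\theta,.)]$ uniformly on $\Theta$. Moreover, for any sequence $\theta=\theta_{n,m}\to\theta_0$, we have $g(\theta)\to0$, $\Pn[Z_\theta Z_\theta^t]\to I$ and, on integrating $\nabla g$ along a segment,
\begin{equation}\label{lin}
g(\theta)=g_0+D^t(\theta-\theta_0)+o(\nm{\theta-\theta_0}).
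\end{equation}

\noindent\textit{Step 1: the criterion near $\theta_0$.} We show that for any sequence $\theta\to\theta_0$,
\begin{equation}\label{quad}
2Q_m(\theta)=(1+o(1))\nm{g(\theta)}^2 .
\end{equation}
Write $b=\nm{g(\theta)}$. If $b=0$, both sides vanish because $\rho\ge0$, so assume $b>0$. Since $\nm{Z_\theta}\le1+\kappa+\kappa_m\le\max(G,2\kappa_m)$, we have for $\nm u\le1/j$
$$\Pn\left|2\rho(u^tZ_\theta)-(u^tZ_\theta)^2\right|\le\nm u^2\,\Pn[f_j+4K\kappa_m^2].$$
The last average tends to $\mu_0[f_j]$, which is arbitrarily small for large $j$. As $b\to0$ and $\Pn[Z_\theta Z_\theta^t]\to I$, there is a sequence $\varepsilon\to0$ such that
$$\left|2\Pn[\rho(u^tZ_\theta)]-\nm u^2\right|\le\varepsilon\nm u^2\qquad\text{for }\nm u\le4b .$$
On this ball, $F_\theta(u)\le b\nm u-(1-\varepsilon)\nm u^2/2$. Once $\varepsilon\le1/2$, it follows that $F_\theta\le0$ on the sphere $\nm u=4b$, hence also outside it by concavity. Therefore
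$$\frac{(1-\varepsilon)b^2}2\le F_\theta(0,-g(\theta))\le Q_m(\theta)\le\frac{b^2}{2(1-\varepsilon)},$$
which proves \eqref{quad}.\medskip

\noindent\textit{Step 2: consistency.} Let $C>0$ be an eventual upper bound for $K\Pn[(\kappa+\kappa_m)^2]$. Taking $u=(0,-g(\theta)/C)$ and using $\rho(s)\le Ks^2/2$ gives $Q_m(\theta)\ge\nm{g(\theta)}^2/(2C)$ on all of $\Theta$. By \eqref{quad}, $Q_m(\hat\theta_m)\le Q_m(\theta_0)\to0$, so $g(\hat\theta_m)\to0$. Every limit point of $\hat\theta_m$ thus solves \eqref{moment}, and A.1 gives $\hat\theta_m\to\theta_0$.\medskip

\noindent\textit{Step 3: comparison with least squares.} Let $\tilde\theta=\theta_0-Bg_0$. It tends to $\theta_0$, so it eventually lies in $\Theta$. Let $e=g_0-D^tBg_0$ be the orthogonal projection of $g_0$ onto $\ker D$. The inequality $Q_m(\hat\theta_m)\le Q_m(\tilde\theta)$, together with \eqref{quad} and \eqref{lin}, gives
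\begin{equation}\label{comp}
\nm{g(\hat\theta_m)}\le(1+o(1))\nm{g(\tilde\theta)}=\nm e+o(\nm{g_0}).
\end{equation}
In particular $g(\hat\theta_m)=O(\nm{g_0})$. As $D^t$ is injective, \eqref{lin} yields $\hat\theta_m-\theta_0=O(\nm{g_0})$, and then
$$g(\hat\theta_m)=e+D^t(\hat\theta_m-\tilde\theta)+o(\nm{g_0}).$$
The first two terms on the right are orthogonal. By Pythagoras' theorem and \eqref{comp},
$$\nm e^2+\nm{D^t(\hat\theta_m-\tilde\theta)}^2\le\nm e^2+o(\nm{g_0}^2).$$
Hence $\hat\theta_m-\tilde\theta=o(\nm{g_0})$, which proves \eqref{expansion}.\medskip

\noindent\textit{Conclusion.} The choice $\Phi_m=\Phi$ shows that \eqref{expansion} also holds for $\hat\theta$, with $g_0$ replaced by $\bar g=\Pn[\Phi(\theta_0,.)]=O_P(n^{-1/2})$. Since $\nm{g_0-\bar g}\le\Pn[\kappa_m]=O_P(\varphi_m^{-1})$, subtracting the two expansions gives
$$\hat\theta_m-\hat\theta=-B(g_0-\bar g)+o_P(\nm{g_0}+\nm{\bar g})=O_P(\varphi_m^{-1})+o_P(n^{-1/2}).$$
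Squaring gives the first assertion. If $n\varphi_m^{-2}\to0$, both $\sqrt n(\hat\theta_m-\theta_0)$ and $\sqrt n(\hat\theta-\theta_0)$ equal $-\sqrt nB\bar g+o_P(1)$, and the central limit theorem gives the second.\hfill$\square$

\end{document}
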